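# Closed form steps in Bregman's method for separated variables: a convergent formula and sharp bounds on the relaxation that can be guaranteed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed form step in Bregman's row-action method replaces the exact projection parameter by an explicit value. We say that it *guarantees* $\epsilon$ if it removes a fraction between $\epsilon$ and $1$ of the residual, for every strictly convex, essentially smooth function $\sum_j g_j(x_j)$ and every hyperplane meeting its zone. For Bregman functions, under the usual feasibility, zone and control assumptions, a positive guarantee implies convergence. The general formula proposed in Katsekpor's thesis has no guarantee and can diverge. We give a formula that evaluates each $g_j'$ once and guarantees $1/n$, where $n$ is the number of nonzero entries of the row.

We then determine how far this can be improved by deterministic rules that know the $g_j$ only through evaluations. With $q$ evaluations of each $g_j$, the best guarantee is $n^{-1/(2^q-1)}$ up to a factor of $4$, and it is exactly $1/n$ for $q=1$. With a fixed number $q=1,2,3,\dots$ of rounds of freely distributed evaluations, a fixed guarantee $\epsilon<1$ costs $\Theta(n\log n)$, $\Theta(n\log^*n)$, $\Theta(n\log^{**}n),\dots$ evaluations. With $Cn$ evaluations per round, for a large constant $C$, the optimal number of rounds grows as the inverse Ackermann function. The lower bounds concern a single step and hold already for smooth strongly convex functions.

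## 1 Introduction

Bregman's method [4, 7] minimizes a convex function $f$ over linear constraints, using one row at a time. Given a point $x$ and a hyperplane $H=\{x'\mid\langle a,x'\rangle=b\}$, it moves to the point $x(c)$ defined by

$$\nabla f(x(c))=\nabla f(x)+ca, \tag{1.1}$$

with $c$ chosen so that $x(c)\in H$. Finding this $c$ normally takes an inner loop. Any other value of $c$ removes the fraction

$$\alpha(c)=\frac{\langle a,x(c)-x\rangle}{r},\qquad r=b-\langle a,x\rangle, \tag{1.2}$$

of the residual $r$. This is the relaxation parameter of De Pierro and Iusem [9], who proved that convergence is preserved when $\epsilon\le\alpha(c)\le1$ at every step, for a fixed $\epsilon>0$.

Explicit values of $c$ are known for particular functions. Kaczmarz's formula is exact for $\frac12\|\cdot\|^2$. The MART step [12] for Shannon's entropy was identified as an underrelaxed Bregman step in [5], and Burg's entropy was treated in [6]. For a $\sigma$-strongly convex function one may take $c=\sigma r/\|a\|^2$ [16, 13], provided $\sigma$ is known.

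In [15, Chapter 4], Katsekpor sought a single formula for all Bregman functions with separated variables, $f(x)=\sum_jg_j(x_j)$. He proposed the Newton value

$$\bar c=\frac{r}{\sum_j a_j^2/g_j''(x_j)}, \tag{1.3}$$

multiplied by a factor in $[\epsilon,1]$, and conjectured that the resulting algorithms converge. This formula inherits the familiar overshooting of Newton's method (Example 2.1.3). Two questions therefore remain. Is there a formula that works for all these functions? If so, how large can its $\epsilon$ be?

In this paper we answer both. Section 3 gives a convergent formula, which contains the Kaczmarz, MART and Burg steps as special cases. Section 4 has the main results, matching upper and lower bounds for deterministic rules that access $f$ only through evaluations. They show that no such rule with a bounded number of rounds and $O(n)$ evaluations has a guarantee independent of $n$. In this sense the inner loop can be removed, but only at a price that grows with the length of the row. Section 5 examines the roles of separability and determinism.

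The exact projection is a separable resource allocation problem. Its sequential complexity was studied by Frederickson and Johnson [11] and by Hochbaum [14]. Their bounds count total work, whereas a closed form limits the depth of the computation. From [11] we take the idea of pruning by order statistics of marginal costs. Bracketing a multiplier by marginal costs is also standard; see [3] for the simplex. Our lower bounds use a resisting oracle in the sense of [17]. Doubly logarithmic round bounds occur for parallel comparisons [18], nested fast-growing grids in unbounded search [2], and the inverse Ackermann hierarchy in superconcentrators and range queries [10, 1]. We know of no earlier appearance of the two trade-offs proved here.

## 2 The problem

### 2.1 Step rules and their guarantees

A variable with $a_j=0$ does not move in (1.1), and we take $c=0$ when $r=0$. For a single step we may therefore assume the following.

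**Assumption 2.1.1.** $f(x)=\sum_{j=1}^ng_j(x_j)$. Each $g_j$ is strictly convex and differentiable on an open interval $S_j$, and $|g_j'|\to\infty$ at every finite endpoint of $S_j$. The point $x$ lies in $S=\prod_jS_j$, the hyperplane $H$ meets $S$, $r\ne0$, and every $a_j\neq0$. ♢

**Definition 2.1.2.** A *step rule* is a deterministic procedure that returns a number $c$. It is given $x,a,b$, together with the value and all existing derivatives of each $g_j$ at $x_j$. It may compute without restriction, but it learns more about $f$ only through *evaluations*, which are of two kinds.

(i) In a *direct* evaluation it names an index $j$ and a point $\xi$.

(ii) In an *inverse* evaluation it names $j$ and a slope $y$, and $\xi=(g_j')^{-1}(y)$.

In both cases it receives $\xi$ and the value and all existing derivatives of $g_j$ at $\xi$, or is told that $S_j$ has no such point. A *round* is a finite batch of evaluations, all named before any is answered.

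The rule *guarantees* $\epsilon\in(0,1]$ for rows of length $n$ if, under Assumption 2.1.1, $x(c)$ always exists and $\epsilon\le\alpha(c)\le1$. ♢

The evaluations needed afterwards to form $x(c)$ are not counted. For one equation, a guarantee $\epsilon$ says that the residual keeps its sign, or vanishes, and contracts at least by the factor $1-\epsilon$.

**Example 2.1.3.** Take $n=1$, $f(x)=\cosh x$ and the constraint $x=0$. Formula (1.3) with a factor $\lambda_k\in[\epsilon,1]$ gives

$$\sinh x^{k+1}=\sinh x^k-\lambda_kx^k\cosh x^k.$$

If $|x^k|\ge3/\epsilon$, then $|\sinh x^{k+1}|\ge2|\sinh x^k|$. Hence [15, Algorithm 4.1.1] diverges from every $x^0\le-3/\epsilon$. ♢

### 2.2 Preliminary results

Write $c=tr$ with $t\ge0$. Let

$$u_j(t)=\frac{a_j\,(x_j(tr)-x_j)}{r},\qquad U(t)=\sum_{j=1}^nu_j(t),$$

where $u_j(t)=\infty$ if the $j$th equation of (1.1) has no solution. Thus $U(t)=\alpha(tr)$ whenever it is finite. For a *level* $w>0$ put

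$$\tau_j(w)=\frac{g_j'(x_j+wr/a_j)-g_j'(x_j)}{a_jr}>0, \tag{2.1}$$

with $\tau_j(w)=\infty$ if $x_j+wr/a_j\notin S_j$. Computing $\tau_j(w)$ takes one direct evaluation.

**Lemma 2.2.1.** *Under Assumption 2.1.1 the following hold.*

*(a) For finite $t\ge0$, $u_j(t)$ is less than, equal to or greater than $w$ according as $t$ is less than, equal to or greater than $\tau_j(w)$.*

*(b) Let $W_j>0$ and $\sum_jW_j\le1$. If $t\in[0,\infty]$ and $t\le\tau_j(W_j)$ for all $j$, then $t<\infty$ and $U(t)\le1$.*

*(c) For each $s\in(0,1]$ there is exactly one $t_s$ with $U(t_s)=s$.*

*Proof.* (a) After reflecting the $j$th variable if necessary, $a_jr>0$. The function $g_j'$ is continuous and strictly increasing, which settles the case $\tau_j(w)<\infty$. If $\tau_j(w)=\infty$, then $S_j$ has a finite right endpoint not exceeding $x_j+wr/a_j$. Since $g_j'\to\infty$ there, $u_j(t)<w$ for all $t$.

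(b) Choose $\hat x\in H\cap S$ and let $\pi_j=a_j(\hat x_j-x_j)/r$. These numbers sum to $1$, so $\pi_j\ge W_j$ for some $j$. For that $j$, the point $x_j+W_jr/a_j$ lies between $x_j$ and $\hat x_j$. Hence $t\le\tau_j(W_j)<\infty$. By (a), $U(t)\le\sum_jW_j\le1$.

(c) Each $u_j$ is strictly increasing while it is finite. It is also continuous as a map into $[0,\infty]$, because $g_j'$ can stay bounded only towards an infinite endpoint. Finally, $U(0)=0$, and $U\ge1$ at the finite point $\max\{\tau_j(\pi_j)\mid\pi_j>0\}$. □

## 3 A closed form formula for separable Bregman functions

### 3.1 The formula and the algorithm

We give each variable a share of the residual and stop as soon as one variable has used up its share.

**Proposition 3.1.1.** *Let Assumption 2.1.1 hold, and let $w_j>0$ with $\sum_jw_j=1$. Put*

$$c=r\min_{j}\frac{g_j'(x_j+w_jr/a_j)-g_j'(x_j)}{a_jr}, \tag{3.1}$$

*omitting the indices for which $x_j+w_jr/a_j\notin S_j$. Then $c$ is finite, $x(c)$ exists, and $\min_jw_j\le\alpha(c)\le1$. In particular, equal weights guarantee $1/n$.*

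*Proof.* Let $t=\min_j\tau_j(w_j)$. By Lemma 2.2.1(b), $t<\infty$ and $U(t)\le1$. An index attaining the minimum has $u_j(t)=w_j$, and all the $u_j(t)$ are nonnegative. □

Now consider the minimization of $f$ over $\bar S$ subject to $Ax=b$ or to $Ax\le b$. The rows of $A$ are $a^i\ne0$, and $H_i=\{x\mid\langle a^i,x\rangle=b_i\}$ for $i=1,\dots,m$.

**Algorithm 3.1.2. Bregman's algorithm with a step rule**

(i) **Initialization** Choose $x^0\in S$ and $z^0\in\mathbb R^m_+$ with $\nabla f(x^0)=-A^Tz^0$.

(ii) **Iterative Step** Let $i=i(k)$, and let $\theta^k$ be the value returned by the rule for $x^k$ and $H_i$. Put $c^k=\theta^k$ for equalities and $c^k=\min(z_i^k,\theta^k)$ for inequalities. Set

$$\nabla f(x^{k+1})=\nabla f(x^k)+c^ka^i,\qquad z^{k+1}=z^k-c^ke^i.$$

(iii) The control is almost cyclic: every index occurs in every window of some fixed length of the sequence $\{i(k)\}$. ♢

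In both cases $c^k$ lies between $0$ and $\theta^k$, so $x^{k+1}$ exists whenever the rule has a guarantee.

### 3.2 Convergence results

We use Bregman functions with zone $S$ in the sense of [7], and write $D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$. Three of their defining properties are needed below. In them, first arguments lie in $\bar S$ and second arguments in $S$.

(B1) The level sets of $D_f(z,\cdot)$ are bounded.

(B2) If $y^k\to y^*$, then $D_f(y^*,y^k)\to0$.

(B3) If $\{x^k\}$ is bounded, $y^k\to y^*$ and $D_f(x^k,y^k)\to0$, then $x^k\to y^*$.

Strong zone consistency with respect to $H$ means that, for every $x\in S$, the Bregman projections of $x$ onto $H$, and onto the parallel hyperplanes between $x$ and $H$, lie in $S$.

**Theorem 3.2.1.** *Assume the following:*

*(i) $f=\sum_jg_j$ is a Bregman function with zone $S$, with the $g_j$ as in Assumption 2.1.1,*

*(ii) $f$ is strongly zone consistent with respect to each $H_i$,*

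*(iii) the feasible set meets $\bar S$,*

*(iv) the step rule guarantees some $\epsilon>0$ for the row lengths that occur, as (3.1) with equal weights does.*

*Then the sequence $\{x^k\}$ of Algorithm 3.1.2 converges to the minimizer, both for equalities and for inequalities.*

*Proof.* As in [5, 6], we read the explicit step as a relaxed projection. By (1.1) and (1.2), $\theta^k$ is the parameter of the Bregman projection of $x^k$ onto

$$\{x\mid\langle a^i,x\rangle=\alpha^kb_i+(1-\alpha^k)\langle a^i,x^k\rangle\}$$

for some $\alpha^k\in[\epsilon,1]$. De Pierro and Iusem [9] proved that, for a Bregman function satisfying (ii) and (iii) and an almost cyclic control, the inequality iteration with such parameters converges to the minimizer for every sequence $\{\alpha^k\}\subset[\epsilon,1]$. This is also the case of one-row blocks in [15, Theorem 3.2.1].

For equalities we include the standard argument. Let $r^k$ be the residual at step $k$, which has the sign of $c^k$. For every feasible $z\in\bar S$,

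$$D_f(z,x^k)-D_f(z,x^{k+1})=D_f(x^{k+1},x^k)+(1-\alpha^k)c^kr^k\ge D_f(x^{k+1},x^k).$$

So $\{x^k\}$ is bounded by (B1), and $D_f(x^{k+1},x^k)\to0$.

Suppose $x^{k_l}\to x^*$. By (B3), $x^{k_l+s}\to x^*$ for each fixed $s$. Since $\epsilon|r^k|\le|\langle a^{i(k)},x^{k+1}-x^k\rangle|$ and the control is almost cyclic, $Ax^*=b$. By (B2) and monotonicity, $D_f(x^*,x^k)\to0$, and (B3) excludes any other limit point.

Finally, $\nabla f(x^k)\in\operatorname{Im}A^T$. Hence $f(z)-f(x^*)=D_f(z,x^k)-D_f(x^*,x^k)$ for feasible $z$, and letting $k\to\infty$ gives $f(z)\ge f(x^*)$. □

### 3.3 Relation with the known formulas

**The half-squared Euclidean norm.** The weights $w_j=a_j^2/\|a\|^2$ turn (3.1) into Kaczmarz's value $c=r/\|a\|^2$.

**The negative Shannon entropy.** Let $a_j>0$, $b>0$ and $w_j=a_jx_j/\langle a,x\rangle$. Then $x_j+w_jr/a_j=x_jb/\langle a,x\rangle$, and $g_j(\xi)=\xi\ln\xi$ gives

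$$c=\frac1{\max_ja_j}\ln\frac b{\langle a,x\rangle}.$$

This is MART, with the row scaled so that its largest entry is $1$.

**The negative Burg entropy.** For the same data and weights, $g_j(\xi)=-\ln\xi$ gives

$$c=\Big(1-\frac{\langle a,x\rangle}b\Big)\min_j\frac1{a_jx_j}.$$

Apart from its relaxation factor, this is the formula of [6]; see [15, (4.16)].

**The Newton value.** Suppose that the $g_j''$ are positive and continuous, and take $w_j$ proportional to $a_j^2/g_j''(x_j)$. By the mean value theorem, $c=\bar c\,\min_j g_j''(\xi_j)/g_j''(x_j)$, with $\xi_j$ between $x_j$ and $x_j+w_jr/a_j$. So (3.1) is a correction of (1.3) that never overshoots, and $c/\bar c\to1$ as $r\to0$ with $x$ fixed.

## 4 How much relaxation can be guaranteed

### 4.1 Statement of the bounds

We measure the size of a closed form in two ways. A formula that treats all variables alike evaluates each $g_j$ a fixed number of times. Accordingly, let $\epsilon_q(n)$ be the supremum of the guarantees of step rules that evaluate each $g_j$ at most $q$ times, in any adaptive order.

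**Theorem 4.1.1.** *We have $\epsilon_1(n)=1/n$. For all $q\ge1$ and $n\ge1$,*

$$\tfrac14\,n^{-1/(2^q-1)}\le\epsilon_q(n)\le4\,n^{-1/(2^q-1)}. \tag{4.1}$$

*For fixed $\epsilon\in(0,1)$, the least number of evaluations per variable with which $\epsilon$ can be guaranteed is $\log_2\log_2n+O_\epsilon(1)$ as $n\to\infty$.*

A more generous notion of closed form limits only the number of rounds, and lets the rule concentrate its evaluations on a few variables. Let $T_q(n,\epsilon)$ be the least $T$ for which some step rule guarantees $\epsilon$ with at most $q$ rounds of at most $T$ evaluations each. On the nonnegative integers define

$$F_1(k)=2^k,\qquad F_{q+1}(0)=1,\qquad F_{q+1}(k+1)=F_q(F_{q+1}(k)).$$

Induction on $q$ gives

$$F_q(0)=1,\quad F_q(1)=2,\quad F_q(2)=4,\quad F_q(k+1)\ge2F_q(k). \tag{4.2}$$

Let $\ell_q(v)=\min\{k\ge0\mid F_q(k)\ge v\}$. Then $\ell_1(n)=\lceil\log_2n\rceil$, $\ell_2(n)=\log^*n$, $\ell_3(n)=\log^{**}n$, and so on. The inverse Ackermann function is $\omega(n)=\min\{q\ge1\mid F_q(q)\ge n\}$.

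**Theorem 4.1.2.** *Let $0<\epsilon<1$, $n\ge2$, $q\ge1$ and $p=\lceil\log_2(4q/\epsilon)\rceil$.*

*(i) $T_q(n,\epsilon)\le C_\epsilon\,n\,\ell_q(n)$, where $C_\epsilon$ depends only on $\epsilon$.*

*(ii) If $\ell_q(n)>8p$, then $T_q(n,\epsilon)\ge n\,\ell_q(n)/(9p)$.*

*(iii) Fix $\epsilon$ and $C\ge4C_\epsilon$. For all sufficiently large $n$, the least number of rounds with which $\epsilon$ can be guaranteed, using at most $Cn$ evaluations per round, is $\omega(n)$ or $\omega(n)+1$.*

By (i) and (ii), for fixed $q$ and $\epsilon$ the optimal total number of evaluations is $\Theta(n\,\ell_q(n))$.

Propositions 4.2.3 and 4.2.4 supply the rules, which use only values of the $g_j'$. Proposition 4.3.3 reduces the lower bounds to a game, and Propositions 4.4.1 and 4.4.2 give strategies for it. The theorems are then proved in Section 4.5.

### 4.2 Construction of the rules

Both rules start from $t=\infty$ and repeat the following operation. The maximum of the empty set is taken to be $0$.

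**Definition 4.2.1.** A *probe* with finite sets of levels $E_1,\dots,E_n$ computes, in one round, $\tau_j(w)$ for all $j$ and all $w\in E_j$. Put

$$\underline U(t')=\sum_j\max\{w\in E_j\mid\tau_j(w)\le t'\},\qquad 0\le t'<\infty.$$

If $\underline U$ reaches $\epsilon$, let $t'$ be the first point where it does so and replace $t$ by $\min(t,t')$. Otherwise leave $t$ unchanged. Then set

$$\beta_j=\max\{w\in E_j\mid\tau_j(w)<t\}.\qquad ♢$$

The point $t'$ is a weighted quantile of the computed numbers, so finding it needs no further evaluation.

**Lemma 4.2.2.** *After each probe:*

*(a) $\sum_j\beta_j<\epsilon$;*

*(b) $t\le\tau_j(w)$ for every $w\in E_j$ with $w>\beta_j$, and later probes preserve this inequality;*

*(c) either $t=\infty$ or $U(t)\ge\epsilon$.*

*Proof.* The step function $\underline U$ is less than $\epsilon$ on $[0,t)$, and $\sum_j\beta_j$ is its last value on that interval. This gives (a). Part (b) follows from the definition of $\beta_j$, since $t$ never increases. By Lemma 2.2.1(a), $\underline U\le U$, which gives (c). □

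By Lemmas 2.2.1(b) and 4.2.2(c), the value $c=tr$ satisfies $\epsilon\le\alpha(c)\le1$ as soon as we have levels $W_j$ with

$$t\le\tau_j(W_j)\ \text{ for all }j,\qquad\sum_jW_j\le1. \tag{4.3}$$

**Proposition 4.2.3.** *Let $0<\epsilon<1$, $\rho_0=1/\epsilon$ and $\rho_s=(1+\rho_{s-1})^2/4$. If $n\le\rho_q/\sqrt{\rho_1}$, then $\epsilon$ can be guaranteed with $q$ rounds, each evaluating every $g_j'$ once.*

*Proof.* Start with $W_j=\epsilon\sqrt{\rho_1}$. For $s=q,q-1,\dots,1$, make a probe with the single level $w_j=W_j/\sqrt{\rho_s}$ for each $j$. Then replace $W_j$ by $w_j$ for those $j$ with $\beta_j=0$. Every other $j$ has $\beta_j=w_j$.

Initially $\sum_jW_j\le\epsilon\rho_q$. Suppose $\sum_jW_j\le\epsilon\rho_s$ before the probe numbered $s$. By Lemma 4.2.2(a), the sum afterwards is

$$\sum_jw_j+(\sqrt{\rho_s}-1)\sum_j\beta_j\le\epsilon\,(2\sqrt{\rho_s}-1)=\epsilon\rho_{s-1}.$$

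Hence the final sum is at most $\epsilon\rho_0=1$.

Every $W_j$ is replaced at least once. Otherwise the last probe would have $\beta_j=w_j=\epsilon$, contrary to Lemma 4.2.2(a). Applying Lemma 4.2.2(b) at the last replacement gives $t\le\tau_j(W_j)$. Thus (4.3) holds. □

The second rule rests on the fact that only a few variables can reach a high level. These variables can therefore be evaluated many times in the next round.

**Proposition 4.2.4.** *For $0<\epsilon<1$, $n\ge2$ and $q\ge1$, the value $\epsilon$ can be guaranteed with $q$ rounds of at most $C_\epsilon\,n\,\ell_q(n)$ evaluations each.*

*Proof.* Choose an integer $\nu\ge1$ with $\gamma=1-2^{1/\nu}\epsilon>0$, and put $\mu=\gamma/n$. Start with $m_j=\ell_q(\epsilon/\mu)$. For $s=q,\dots,1$, make a probe with

$$E_j=\begin{cases}\{\mu F_s(k)\mid0\le k\le m_j\}&\text{if }s\ge2,\\ \{\mu\,2^{k/\nu}\mid0\le k\le\nu m_j\}&\text{if }s=1,\end{cases}$$

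where $k$ runs over integers. Let $W_j$ be the least element of $E_j$ above $\beta_j$. If $s\ge2$, replace $m_j$ by the integer $\beta_j/\mu$.

We check that $W_j$ always exists. In the first probe, $\max E_j=\mu F_q(m_j)\ge\epsilon>\beta_j$. Suppose that $W_j$ exists in a probe with $s\ge2$. Then

$$W_j=\mu F_{s-1}(\beta_j/\mu).$$

Indeed, both sides equal $\mu$ if $\beta_j=0$, and both equal $\mu F_s(k+1)$ if $\beta_j=\mu F_s(k)$. So $W_j$ is the largest level of the next probe. Since $t\le\tau_j(W_j)$ persists, the next $\beta_j$ is below that level, as required.

After the last probe, $t\le\tau_j(W_j)$ and $W_j\le2^{1/\nu}\beta_j+\mu$. Hence $\sum_jW_j\le2^{1/\nu}\epsilon+\gamma=1$, and (4.3) holds.

Each round uses at most $\sum_j(\nu m_j+1)$ evaluations. In the first round, (4.2) gives $m_j\le\ell_q(n)+\lceil\log_2(1/\gamma)\rceil$. In every later round, Lemma 4.2.2(a) gives $\sum_jm_j<\epsilon/\mu\le n/\gamma$. Since $\ell_q(n)\ge1$, the bound follows. □

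### 4.3 Reduction to a game on intervals

To defeat a rule, we keep each $g_j$ affine on an interval that the rule has not touched, with one slope common to all $j$. Then $\alpha(c)$ jumps at that slope, and we arrange for the jump to pass over $[\epsilon,1]$. Strict convexity is restored at the end. We give the construction in any dimension, because it is used again in Section 5.

By an ellipsoid we mean a closed one with nonempty interior; in dimension one it is a nondegenerate compact interval. Let $\phi$ be a $C^\infty$ function whose Hessian is constant outside a compact set. We call $\phi$ *regular* if its Hessian is positive definite everywhere. We call it *flat on the ellipsoid $K$ with slope $y$* if $\nabla\phi=y$ on $K$ and the Hessian is positive definite off $K$.

In both cases $\phi$ is convex and $\nabla\phi$ is onto. A regular function is strongly convex with Lipschitz gradient, so it is a Bregman function whose zone is the whole space.

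Every ellipsoid carries a flat function. Write $K=\{Q\le1\}$, with $Q$ a positive definite quadratic form about its centre. Let $\zeta$ be smooth and convex, with $\zeta=0$ on $(-\infty,0]$, $\zeta'>0$ on $(0,\infty)$ and $\zeta'=1$ on $[1,\infty)$. Then $\psi_K=\zeta(Q-1)$ is flat on $K$ with slope $0$.

**Lemma 4.3.1.** *Let $\phi$ be flat on $K$ with slope $y$, and let $Z$ be a finite set disjoint from $K$.*

*(a) Let $K'\subset K$ be an ellipsoid and $v$ a vector. For every sufficiently small $\delta>0$, some function agrees with $\phi$ near $Z$ and is flat on $K'$ with slope $y+\delta v$.*

*(b) Some regular function agrees with $\phi$ near $Z$.*

*Proof.* Let $\chi$ be smooth, equal to $1$ on an open neighbourhood $V$ of $K$, with compact support disjoint from $Z$. Take

$$\phi+\delta\chi\,(\psi_{K'}+\langle v,\cdot\rangle)\quad\text{for (a)},\qquad\phi+\delta\chi\,\|\cdot\|^2\quad\text{for (b)}.$$

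On $V$ the required properties follow from $\nabla^2\phi\succeq0$. On the compact set $\operatorname{supp}\chi\setminus V$, the Hessian of $\phi$ is uniformly positive definite, so it stays positive definite for small $\delta$. Elsewhere nothing changes. □

**Definition 4.3.2.** The *interval game* is played on $n$ open intervals $(l_j,h_j)$. Initially all equal $(0,\Lambda)$, where the respondent chooses $\Lambda>0$. In each move the questioner names finitely many *cuts* $(j,\xi)$. The respondent then chooses new endpoints with $l_j\le l_j'\le h_j'\le h_j$, so that $\xi\notin(l_j',h_j')$ for every cut $(j,\xi)$.

The respondent may *abandon* a variable by taking $l_j'=h_j'=l_j$. The other variables are *live*. The respondent *achieves* $(L,R)$ if, at the end of every permitted play,

$$\sum_jl_j\le L\qquad\text{and}\qquad\sum_jh_j\ge R.\qquad♢$$

**Proposition 4.3.3.** *Consider a step rule with a bounded number of evaluations, subject to limits per variable, per round or on the number of rounds. Suppose that the respondent achieves $(L,R)$ when the cuts obey the limits placed on direct evaluations. If $L<\epsilon R$, then there are regular $g_1,\dots,g_n$ and $b>0$ such that, for $x=0$ and $a=(1,\dots,1)$, the rule returns $c$ with $\alpha(c)\notin[\epsilon,1]$.*

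*Proof.* Choose $b>0$ and $\eta>0$ with $L+n\eta<\epsilon b$ and $R-n\eta>b$. We run the rule and the game together. For each $j$ we keep a function $\phi_j$, flat on an interval $K_j$ with a slope $y$ common to all $j$. We also keep the finite set $Z_j$ of points revealed so far. The invariants are

$$Z_j\cap K_j=\emptyset,\qquad\min K_j<l_j+\eta,\qquad\max K_j>h_j-\eta. \tag{4.4}$$

Initially $K_j=[\eta/2,\Lambda+\eta]$, $\phi_j=\psi_{K_j}$ and $Z_j=\{0\}$. In particular, the slopes $\phi_j'(0)$ given to the rule have a common value $y_0$.

When the rule names a batch, we pass its direct evaluations to the respondent as cuts and obtain $l_j',h_j'$. We need an interval $K_j'\subset K_j$ that contains no cut of variable $j$ and satisfies the inequalities of (4.4) for the new endpoints. There are two cases.

- If $(l_j',h_j')\cap\operatorname{int}K_j$ is nonempty, any sufficiently large compact subinterval of it will do.
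- If it is empty, then $l_j'=h_j'$, or $h_j'\le\min K_j$, or $l_j'\ge\max K_j$. In each case (4.4) gives $h_j'-\eta<l_j'+\eta$. It also shows that $(h_j'-\eta,l_j'+\eta)$ meets $\operatorname{int}K_j$. Take for $K_j'$ any nondegenerate compact subinterval of this intersection that avoids the cuts.

Now apply Lemma 4.3.1(a) to every $\phi_j$, with $v=1$ and a common $\delta$. Choose $\delta$ so that $y+\delta$ is none of the slopes named in the batch. Answer the batch from the new functions. Every point revealed lies outside $K_j'$, so (4.4) is preserved, and all earlier answers remain valid.

By Lemma 4.3.1(b), every partial record of answers comes from regular functions. The rule therefore obeys its limits and returns some $c$. If it has used fewer rounds than allowed, we complete the play with empty batches.

Finally, treat the slope $y_0+c$ as one more inverse evaluation of every $g_j$, keeping the intervals $K_j$. Call the answers $\xi_j$. Since $y_0+c$ differs from the common slope, either $\xi_j<\min K_j$ for all $j$ or $\xi_j>\max K_j$ for all $j$. Lemma 4.3.1(b) gives regular $g_j$ consistent with all the answers. For these functions the rule returns $c$, and $\alpha(c)=\sum_j\xi_j/b$. By (4.4), either

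$$\alpha(c)<\frac{L+n\eta}b<\epsilon\qquad\text{or}\qquad\alpha(c)>\frac{R-n\eta}b>1.\qquad□$$

**Corollary 4.3.4.** *A step rule that makes boundedly many inverse evaluations and no direct ones has no positive guarantee, even for $n=1$.*

*Proof.* There are no cuts, so the respondent achieves $(0,\Lambda)$. □

This covers (1.3), its analogues with higher derivatives, and any fixed number of Newton, secant or bisection steps for the equation $\alpha(c)=1$.

**Remark 4.3.5.** Replacing $b$ by $b/M$ in the proof of Proposition 4.3.3 shows that $\alpha(c)$ cannot be kept in $[M\epsilon,M]$, for any $M>0$. So allowing overrelaxation up to $M$ improves the attainable lower limit by at most the factor $M$.

### 4.4 Strategies for the respondent

**Proposition 4.4.1.** *Suppose that each variable receives at most $q$ cuts. Let $d=2^q-1$, and assume $\kappa=\frac12n^{1/d}>1$. Then the respondent achieves $(2n/\kappa,\,n)$.*

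*Proof.* For $1\le i\le d$, let $2^{e(i)}$ be the largest power of $2$ dividing $i$. Define the increasing grid

$$v_0=0,\qquad v_1=1,\qquad v_{i+1}=\kappa\,2^{e(i)}v_i\quad(1\le i\le d).$$

Since $\sum_{i=1}^de(i)=\sum_{k=1}^{q-1}(2^{q-k}-1)=d-q$, we have $v_{d+1}=2^{-q}n$. Take $\Lambda=v_{d+1}$, and process the cuts one at a time.

A live variable that has received $s$ cuts is *at stage $s$*. Its interval will be $(v_i,v_{i+2^{q-s}})$, where $i$ is a multiple of $2^{q-s}$. We call $v_{i+1}$ its *credit*. Let $P_s$ be the running total of the credits that variables had on entering stage $s$. Thus $P_0=n$, and initially $P_s=0$ for $s\ge1$.

Suppose a live variable at stage $s-1$ receives a cut. If $P_s\ge n$, abandon it. Otherwise split its interval at the middle grid index, keep an open half that avoids the cut, and admit the variable to stage $s$. A credit never decreases, and it never exceeds the upper endpoint of its interval.

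We first bound the lower endpoints. Each credit is at most $v_{d+1}$, so $P_s\le(1+2^{-q})n$. On admission to stage $s$, the lower endpoint either stays fixed or moves to a point $v_i$ with $e(i)=q-s$. In the second case it equals the new credit divided by $\kappa2^{q-s}$. Therefore

$$\sum_jl_j\le\sum_{s=1}^q\frac{P_s}{\kappa\,2^{q-s}}\le\frac{2n}\kappa\,(1+2^{-q})(1-2^{-q})\le\frac{2n}\kappa.$$

For the upper endpoints, let $s$ be the last stage whose final total $P_s$ is at least $n$. Such a stage exists because $P_0=n$. No later stage ever refuses a variable, so every variable that entered stage $s$ is still live at the end. Its upper endpoint is at least the credit it had on entering stage $s$. Hence $\sum_jh_j\ge P_s\ge n$. □

**Proposition 4.4.2.** *Let $p\ge2$ and $D\ge8p$ be integers with $F_q(D)\le n$. Suppose that there are $q$ moves, each with at most $Dn/(8p)$ cuts. Then the respondent achieves $(2qDn,\,2^pDn)$.*

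*Proof.* Take $\Lambda=n$. In this proof only, write $F_0(v)=2^pv$. For integers $v\in[D,n]$ let $N(v)=\lceil Dn/v\rceil$, so that

$$Dn\le vN(v)\le2Dn. \tag{4.5}$$

A position has *type $(s,v)$* if $F_s(v)\le n$ and there are exactly $N(v)$ live variables, each with an interval containing $(v,F_s(v))$. The initial position has type $(q,D)$. We show that the respondent can pass in one move from type $(s,v)$, with $s\ge1$, to some type $(s-1,v')$.

Consider the following pairwise disjoint open intervals, which we call *parts*:

- for $s\ge2$, the intervals $(F_s(k),F_s(k+1))$ with integer $k$ and $v/2\le k<v$;
- for $s=1$, the intervals $(2^k,2^{k+p})$ with $k=v-p,\,v-2p,\dots$ and $k\ge v/2$.

There are at least $\lfloor v/(2p)\rfloor\ge v/(4p)$ parts. Each has the form $(v',F_{s-1}(v'))$, and its upper endpoint is at most $F_s(v)$. By (4.2) and $v\ge16$, we have $v'\ge2^{v/2}\ge4v$. So each part lies in $(v,F_s(v))$, and (4.5) gives $N(v')\le N(v)/2$.

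If every part were cut on more than half of the live variables, the number of cuts would exceed

$$\frac v{4p}\cdot\frac{N(v)}2\ge\frac{Dn}{8p}.$$

Hence some part $(v',F_{s-1}(v'))$ is uncut on at least $N(v')$ live variables. Give this interval to exactly $N(v')$ of them and abandon all the others. The new position has type $(s-1,v')$, and $\sum_jl_j$ has increased by at most $v'N(v')\le2Dn$.

After $q$ moves, $\sum_jl_j\le2qDn$. The position then has some type $(0,v)$, so $\sum_jh_j\ge2^pvN(v)\ge2^pDn$. □

### 4.5 Proofs of the two theorems

*Proof of Theorem 4.1.1.* Proposition 3.1.1 gives $\epsilon_1(n)\ge1/n$. For the converse, take $\Lambda=n$ and process the cuts one at a time. The respondent answers a cut at $\xi\ge1$ with the interval $(0,1)$. At the first cut with $\xi<1$, it answers with $(1,n)$ and abandons all other variables. This achieves $(1,n)$, so $\epsilon_1(n)\le1/n$ by Proposition 4.3.3.

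Let $d=2^q-1$. The right inequality in (4.1) is trivial if $n^{1/d}\le2$. Otherwise Propositions 4.4.1 and 4.3.3 give $\epsilon_q(n)\le2/\kappa=4n^{-1/d}$.

For the left inequality, the numbers of Proposition 4.2.3 satisfy $\rho_s/4\ge(\rho_{s-1}/4)^2$. Hence

$$\frac{\rho_q}{\sqrt{\rho_1}}\ge2\Big(\frac{\sqrt{\rho_1}}2\Big)^{d}\ge\Big(\frac1{4\epsilon}\Big)^{d}.$$

So that proposition applies with $\epsilon=\frac14n^{-1/d}$.

Now fix $\epsilon<1$. By (4.1), guaranteeing $\epsilon$ requires $2^q>\log_2n/\log_2(4/\epsilon)$. Conversely, $\rho_0>1$ and $\rho_s-\rho_{s-1}=(\rho_{s-1}-1)^2/4$, so $\rho_{s_0}\ge8$ for some $s_0$ depending only on $\epsilon$. Then $\rho_{s_0+i}\ge2^{2^i}$ for all $i\ge0$. Proposition 4.2.3 therefore applies with $q=s_0+\lceil\log_2\log_2(n\sqrt{\rho_1})\rceil$. □

*Proof of Theorem 4.1.2.* Part (i) is Proposition 4.2.4.

For (ii), put $D=\ell_q(n)-1$. Then $D\ge8p$ and $F_q(D)<n$. Also $2qDn<\epsilon\,2^pDn$ by the choice of $p$. Propositions 4.4.2 and 4.3.3 give

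$$T_q(n,\epsilon)>\frac{Dn}{8p}\ge\frac{n\,\ell_q(n)}{9p}.$$

For (iii), (4.2) gives $F_{q+1}(3)=F_q(4)\ge2F_q(3)$, so $F_{q+1}(3)\ge q$. Consequently $F_{q+1}(4)=F_q(F_{q+1}(3))\ge F_q(q)$. Thus $\ell_{\omega(n)+1}(n)\le4$, and by (i), $\omega(n)+1$ rounds suffice.

On the other hand, $q=\omega(n)-1$ tends to infinity with $n$ and satisfies $\ell_q(n)>q$. Since $p=O_\epsilon(\log q)$, part (ii) applies for large $n$ and gives $T_q(n,\epsilon)\ge nq/(9p)>Cn$. Hence fewer than $\omega(n)$ rounds do not suffice. □

## 5 On separability and determinism

### 5.1 Functions without separated variables

For a general $f$, let an evaluation name a point $\xi$, or a gradient $y$ with $\xi=(\nabla f)^{-1}(y)$. It returns $\xi$ and the value and all derivatives of $f$ at $\xi$.

**Proposition 5.1.1.** *Let $n\ge2$ and $0<\epsilon\le1$. No deterministic rule with a bounded number of these evaluations gives $\alpha(c)\in[\epsilon,1]$ for all regular $f$ on $\mathbb R^n$, even for the data $x=0$, $a=e^1$, $b=1$.*

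*Proof.* We follow the proof of Proposition 4.3.3 with a single function $\phi$. It is flat on an ellipsoid $K$, with slope in $\mathbb Re^1$, and $K$ avoids the revealed points. We require the interior of $K$ to contain a point with first coordinate below $\epsilon$ and a point with first coordinate above $1$. Initially $K$ is the ball with centre $e^1$ and radius $1-\epsilon/2$, and $\phi=\psi_K$. By symmetry, $\nabla\phi(0)\in\mathbb Re^1$.

Given a batch, join two such interior points by a segment. Since $n\ge2$, an arbitrarily small translate of this segment avoids the finitely many named points. Enclose the translate in the interior of a thin ellipsoid $K'\subset K$ that also avoids them. Apply Lemma 4.3.1(a) with $v=e^1$, choosing $\delta$ so that the new slope is none of the named gradients. Then answer the batch.

When the rule returns $c$, treat $y'=\nabla\phi(0)+ce^1$ as a last named gradient, with answer $\xi$. If $y$ is the final slope, then $y'-y$ is a nonzero multiple of $e^1$. By convexity, $\langle y'-y,\xi-z\rangle\ge0$ for all $z\in K$. Hence $\xi_1<\epsilon$ or $\xi_1>1$. Lemma 4.3.1(b) supplies a regular $f$ consistent with all the answers, and for it $\alpha(c)=\xi_1$. □

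### 5.2 Random levels

Randomization gives a large relaxation parameter with a probability that does not depend on $n$. The device, a minimum of exponential variables, is familiar from size estimation [8].

**Proposition 5.2.1.** *Under Assumption 2.1.1, let $w_1,\dots,w_n$ be independent with $\Pr(w_j>s)=4^{-s}$ for $s\ge0$, and let $t=\min_j\tau_j(w_j)$. With probability exactly $1/4$, $t$ is finite and $\frac12<U(t)\le1$.*

*Proof.* Let $t_s$ be as in Lemma 2.2.1(c). By part (a) of that lemma,

$$\Pr(t>t_s)=\prod_j\Pr\big(w_j>u_j(t_s)\big)=4^{-U(t_s)}=4^{-s}.$$

Hence $\Pr(t_{1/2}<t\le t_1)=\frac12-\frac14$. □

One round of inverse evaluations tests this event. If it fails, use (3.1) with equal weights. For $n\ge2$, three evaluations per variable then give $\alpha(c)\in[1/n,1]$ always, and $\alpha(c)>1/2$ with probability at least $1/4$. The proof of Theorem 3.2.1 applies to every run.

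## 6 Conclusion and future work

### 6.1 New results and conclusion

The aim of [15, Chapter 4], one convergent closed form for Bregman functions with separated variables, is met by (3.1) with equal weights, under the assumptions of Theorem 3.2.1. Its guarantee $1/n$ is the best possible with one evaluation per variable. Theorems 4.1.1 and 4.1.2 describe what further evaluations achieve. A deterministic guarantee independent of $n$ requires unboundedly many rounds or a superlinear number of evaluations.

The lower bounds concern one step of a rule that must work for an unknown $f$. They do not restrict formulas designed for a single known function. They also do not bound the number of iterations of a method that carries information from one step to the next.

### 6.2 Future work

For fixed $q\ge2$, we do not know whether $n^{1/(2^q-1)}\epsilon_q(n)$ has a limit. Also, our examples have positive and bounded second derivatives, but we do not control the ratio of the two bounds. It would be useful to determine the optimal guarantee jointly in $n$, $q$ and this ratio.
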